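\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem*{proposition}{Proposition}
\newtheorem*{theorem}{Theorem}
\newcommand{\M}{\mathbf{M}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\DeclareMathOperator{\ball}{ball}
\DeclareMathOperator{\tr}{tr}

\title{A short proof of the diffusion limit for Fr\'echet means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of Le's theorem that the sample Fr\'echet means of i.i.d.\ random variables on a Riemannian manifold, lifted to a tangent space and rescaled, converge weakly to a linear image of Brownian motion. By completing a square, we show that the lifted means agree with ordinary Euclidean averages up to a relative error that tends to zero almost surely. The result then follows from Donsker's theorem. The argument needs no curvature bounds, and it uses weaker moment assumptions than the original.
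\end{abstract}

\section{Introduction}\label{sec1}

Directions, rotations and shapes are examples of data that cannot be averaged by adding them up. The usual substitute for the average is the Fr\'echet mean. For a random variable $X$ on a metric space $(\M,\rho)$, this is a minimiser $\mu$ of the function
\[
x\mapsto\E\bigl[\rho(x,X)^2\bigr].
\]
Replacing the law of $X$ by the empirical law of $k$ observations gives a sample Fr\'echet mean $\mu_k$.

The strong consistency of $\mu_k$ goes back to \cite{HZ} and \cite{BP1}, and central limit theorems on Riemannian manifolds were established in \cite{BP} and \cite{KL}. The effect on these of probability mass near the cut locus of $\mu$ was determined in \cite{HH} for the circle and in \cite{HLW} for compact manifolds. Le \cite{Le} obtained a limit theorem for the whole sequence of sample means: the processes $n^{-1/2}[nt]\exp_\mu^{-1}(\mu_{[nt]})$ converge weakly to a linearly transformed Brownian motion. The proof in \cite{Le}, which is the only one known to us, introduces a family of inhomogeneous Markov chains. It estimates their moments and truncated increments, applies a diffusion approximation theorem away from time zero, and reaches time zero by a diagonal argument. The sample means are then compared with these chains one step at a time, using both the vector field expansion and the central limit theorem of \cite{KL}.

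In Euclidean space the same statement is Donsker's theorem, and it is natural to ask whether the general case reduces directly to that one. We show that it does. There are averages $z_k$ of i.i.d.\ centred tangent vectors such that
\[
\exp_\mu^{-1}(\mu_k)=z_k+o(|z_k|)\qquad\text{almost surely},
\]
and this follows from Taylor's theorem in one variable and the strong law of large numbers. Since the error is relative and the estimate is pathwise, it controls all sample sizes at once. We therefore need no relation between consecutive means, no rate of convergence and no separate limiting argument at time zero.

The two devices that we combine are classical. Comparing the value of a criterion at its minimiser with that at the vertex of an approximating quadratic is a standard method for $M$-estimators; cf.\ \cite{DP}, Chapter VII, and the proof of Theorem 5.23 in \cite{vdV}. It has been applied to Fr\'echet means in \cite{EH} and, recently, in \cite{SP}. Those papers allow rougher criteria, rely on empirical process theory, and treat one sample size at a time. The passage from a linear approximation of estimators to a Brownian limit appears in \cite{JS} and \cite{HF}, among others. Our contribution is to observe that, under the hypotheses of \cite{Le}, the comparison can be made path by path and then yields the entire theorem.

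In the next section, we expand the squared distance and introduce the random walks associated with $z_k$. In the final section, we compare the sample means with these walks. No limit theorem for Fr\'echet means or $M$-estimators is assumed in the proof.

\section{An auxiliary weakly convergent sequence of random walks}\label{sec2}

Throughout, $\M$ is a complete connected $d$-dimensional Riemannian manifold with distance $\rho$ and covariant derivative $D$. We write $\tau_x(\M)$ for the tangent space at $x$ and $\mathcal C_x$ for the cut locus of $x$, and recall that $x\in\mathcal C_y$ if and only if $y\in\mathcal C_x$. On the open set $\M\setminus\mathcal C_y$, the function $x\mapsto\frac12\rho(x,y)^2$ is smooth. Its gradient there is $-\exp_x^{-1}(y)$, and its Hessian is the self-adjoint operator
\[
H_{x,y}\colon v\mapsto-D_v\exp_x^{-1}(y),\qquad v\in\tau_x(\M).
\]

Let $X_1,X_2,\ldots$ be i.i.d.\ random variables on $\M$. We assume from now on that
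\begin{equation}\label{a1}
F(x)=\E\bigl[\rho(x,X_1)^2\bigr]\text{ is finite and has a unique minimiser }\mu,
\end{equation}
that $H_{\mu,X_1}$ is almost surely defined, with
\begin{equation}\label{a2}
\E\bigl[\|H_{\mu,X_1}\|\bigr]<\infty\quad\text{and}\quad\Lambda=\E[H_{\mu,X_1}]\text{ invertible},
\end{equation}
and that
\begin{equation}\label{a3}
\lim_{s\to0}\E\bigl[\omega_s(X_1)\bigr]=0,\quad\text{where }
\omega_s(y)=\sup_{x\in\ball(\mu,s)}\|\Pi_{x,\mu}H_{x,y}-H_{\mu,y}\|.
\end{equation}
Here $s$ is always smaller than the injectivity radius at $\mu$, and $\Pi_{x,\mu}H_{x,y}$ is the operator on $\tau_\mu(\M)$ obtained from $H_{x,y}$ by parallel transport along the minimal geodesic. The supremum presupposes that $H_{x,y}$ exists throughout the ball, and we put $\omega_s(y)=\infty$ when it does not. We return to this point after the proof of the Theorem.

Conditions \eqref{a1}--\eqref{a3} are all among the hypotheses of the main theorem of \cite{Le}. That theorem also assumes bounded sectional curvature, $\E[\|H_{\mu,X_1}\|^2]<\infty$, and $\E[\rho(\mu,X_1)^{2+\delta}]<\infty$ for some $\delta>0$. We shall not need these.

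For $y\notin\mathcal C_\mu$ and $v\in\tau_\mu(\M)$, define the remainder $R(v,y)$ by
\begin{equation}\label{taylor}
\rho(\exp_\mu v,y)^2=\rho(\mu,y)^2-2\langle\exp_\mu^{-1}(y),v\rangle+\langle H_{\mu,y}v,v\rangle+R(v,y).
\end{equation}

\begin{lemma}\label{lem1}
For $y\notin\mathcal C_\mu$ and $0<|v|<s$,
\begin{equation}\label{rem}
|R(v,y)|\leqslant\omega_s(y)|v|^2.
\end{equation}
Moreover, $\E[\exp_\mu^{-1}(X_1)]=0$ and $\Lambda$ is positive definite.
\end{lemma}

\begin{proof}
We may suppose that $\omega_s(y)<\infty$. Put $\gamma(t)=\exp_\mu(tv)$. Then $g(t)=\rho(\gamma(t),y)^2$ is smooth on $[0,1]$ and, since $\dot\gamma$ is parallel along $\gamma$,
\[
g'(0)=-2\langle\exp_\mu^{-1}(y),v\rangle,\qquad
g''(t)=2\bigl\langle(\Pi_{\gamma(t),\mu}H_{\gamma(t),y})v,v\bigr\rangle.
\]
By Taylor's theorem, $R(v,y)=\frac12\{g''(\theta)-g''(0)\}$ for some $\theta\in(0,1)$. This gives \eqref{rem}.

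Now put $y=X_1$ in \eqref{taylor} and take expectations. By \eqref{rem} and \eqref{a3}, as $v\to0$,
\[
0\leqslant F(\exp_\mu v)-F(\mu)=-2\bigl\langle\E[\exp_\mu^{-1}(X_1)],v\bigr\rangle+\langle\Lambda v,v\rangle+o(|v|^2).
\]
Hence the linear term vanishes and the quadratic term is nonnegative. Being self-adjoint and invertible, $\Lambda$ is therefore positive definite.
\end{proof}

Define the averages $z_k$ and the rescaled random walks $V^n_k$ by $V^n_0=0$ and
\[
z_k=\frac1k\sum_{i=1}^k\Lambda^{-1}\exp_\mu^{-1}(X_i),\qquad V^n_k=\frac{k}{\sqrt n}\,z_k,\qquad k\geqslant1.
\]
By Lemma~\ref{lem1}, the i.i.d.\ summands have mean zero. Since $|\exp_\mu^{-1}(X_1)|=\rho(\mu,X_1)$, they have the finite covariance
\[
A=\Lambda^{-1}\Gamma\Lambda^{-\top},\qquad\text{where }\Gamma=\E\bigl[\exp_\mu^{-1}(X_1)\otimes\exp_\mu^{-1}(X_1)\bigr].
\]
Donsker's theorem (cf.\ \cite{WW}, Section 4.3) states that, if $Z_i$ are i.i.d.\ centred random vectors in $\mathbb R^d$ with finite covariance $A$, then $n^{-1/2}\sum_{i\leqslant[nt]}Z_i$ converges weakly to $A^{1/2}B_t$ in the Skorokhod space $\mathbb D([0,\infty),\mathbb R^d)$, where $B$ is a standard Brownian motion. Identifying $\tau_\mu(\M)$ isometrically with $\mathbb R^d$, we have the following special case.

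\begin{proposition}
As $n\to\infty$, the processes $\{V^n_{[nt]}\mid t\geqslant0\}$ converge weakly in $\mathbb D([0,\infty),\tau_\mu(\M))$ to $\{A^{1/2}B_t\mid t\geqslant0\}$.
\end{proposition}

\section{The main result}\label{sec3}

For each $k\geqslant1$, let $\mu_k$ be a sample Fr\'echet mean, that is, any measurably chosen minimiser of
\[
F_k(x)=\frac1k\sum_{i=1}^k\rho(x,X_i)^2.
\]
Put $W^n_0=0$ and
\[
\xi_k=\exp_\mu^{-1}(\mu_k),\qquad W^n_k=\frac{k}{\sqrt n}\,\xi_k,\qquad k\geqslant1.
\]
If $\mu_k\in\mathcal C_\mu$, then $\xi_k$ may be any measurably chosen shortest preimage of $\mu_k$ under $\exp_\mu$. We begin with consistency. This is well known (cf.\ \cite{HZ} and \cite{BP1}), and we include the standard argument for completeness.

\begin{lemma}\label{lem2}
Almost surely, $|\xi_k|=\rho(\mu_k,\mu)\to0$.
\end{lemma}

\begin{proof}
The triangle and Minkowski inequalities give
\[
\bigl|F_k(x)^{1/2}-F_k(x')^{1/2}\bigr|\leqslant\rho(x,x')\leqslant F_k(x)^{1/2}+F_k(x')^{1/2},
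\]
and likewise for $F$. By the strong law, almost surely $F_k\to F$ on a countable dense set and so, by the first inequality, uniformly on compact sets. By the second inequality, $\rho(\mu_k,\mu)\leqslant2F_k(\mu)^{1/2}$. Thus the sequence $\mu_k$ is bounded, and it lies in a compact set by the Hopf--Rinow theorem. Since $F_k(\mu_k)\leqslant F_k(\mu)$, each of its limit points $x$ satisfies $F(x)\leqslant F(\mu)$, and so equals $\mu$.
\end{proof}

The next lemma is the main step.

\begin{lemma}\label{lem3}
Let $0<\varepsilon\leqslant\frac12$. Almost surely, for all sufficiently large $k$,
\[
|\xi_k-z_k|\leqslant4\varepsilon|z_k|.
\]
\end{lemma}

\begin{proof}
Average \eqref{taylor} over $y=X_1,\ldots,X_k$. The linear term becomes $-2\langle\Lambda z_k,v\rangle$, so that completing the square gives
\begin{equation}\label{square}
F_k(\exp_\mu v)=c_k+\langle\Lambda(v-z_k),v-z_k\rangle+r_k(v).
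\end{equation}
Here $c_k=F_k(\mu)-\langle\Lambda z_k,z_k\rangle$ does not depend on $v$ and, by \eqref{rem},
\[
|r_k(v)|\leqslant\Biggl\{\Biggl\|\frac1k\sum_{i=1}^kH_{\mu,X_i}-\Lambda\Biggr\|+\frac1k\sum_{i=1}^k\omega_s(X_i)\Biggr\}|v|^2,\qquad|v|<s.
\]
Let $\lambda>0$ be the smallest eigenvalue of $\Lambda$, and fix $s$ such that $\E[\omega_s(X_1)]<\lambda\varepsilon^2$. By the strong law, almost surely the expression in braces tends to $\E[\omega_s(X_1)]$ and $z_k\to0$. Also $\xi_k\to0$ by Lemma~\ref{lem2}. Thus, for all large $k$, the bound $|r_k(v)|\leqslant\lambda\varepsilon^2|v|^2$ holds at both $v=\xi_k$ and $v=z_k$.

Since $\mu_k$ minimises $F_k$, we have $F_k(\exp_\mu\xi_k)\leqslant F_k(\exp_\mu z_k)$. For such $k$, it then follows from \eqref{square} that
\[
\lambda|\xi_k-z_k|^2\leqslant r_k(z_k)-r_k(\xi_k)\leqslant\lambda\varepsilon^2\bigl(|\xi_k|^2+|z_k|^2\bigr).
\]
Hence $|\xi_k-z_k|\leqslant\varepsilon(|\xi_k|+|z_k|)\leqslant\frac12|\xi_k-z_k|+2\varepsilon|z_k|$, which is the stated bound.
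\end{proof}

We can now prove the main theorem of \cite{Le}.

\begin{theorem}
Under assumptions \eqref{a1}--\eqref{a3}, as $n\to\infty$, the processes $\{W^n_{[nt]}\mid t\geqslant0\}$ converge weakly in $\mathbb D([0,\infty),\tau_\mu(\M))$ to the diffusion $V_t=A^{1/2}B_t$, that is, to the solution of
\[
dV_t=\bigl\{(\E[H_{\mu,X_1}])^{-1}\,\Gamma\,(\E[H_{\mu,X_1}])^{-\top}\bigr\}^{1/2}\,dB_t,\qquad V_0=0.
\]
\end{theorem}

\begin{proof}
Fix $T>0$, $\eta>0$ and $0<\varepsilon\leqslant\frac12$. By Lemma~\ref{lem3}, the random variable
\[
C_\varepsilon=\sup_{k\geqslant1}k\bigl(|\xi_k-z_k|-4\varepsilon|z_k|\bigr)^+
\]
is almost surely finite. It does not depend on $n$ and, for all $n$ and $k$,
\[
|W^n_k-V^n_k|\leqslant\frac{C_\varepsilon}{\sqrt n}+4\varepsilon|V^n_k|.
\]
Kolmogorov's maximal inequality gives $\Prob(\max_{k\leqslant nT}|V^n_k|>a)\leqslant T\tr(A)/a^2$ for $a>0$. Consequently,
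\[
\limsup_{n\to\infty}\Prob\Bigl(\sup_{0\leqslant t\leqslant T}\bigl|W^n_{[nt]}-V^n_{[nt]}\bigr|>2\eta\Bigr)\leqslant\frac{16\varepsilon^2T\tr(A)}{\eta^2}.
\]
Letting $\varepsilon\downarrow0$ shows that the left-hand side is zero. As $T$ and $\eta$ are arbitrary, the Skorokhod distance between the two processes tends to zero in probability. They therefore have the same weak limit (\cite{PB}, Theorem 3.1), and the Proposition identifies it.
\end{proof}

We close with two comments on the cut locus, neither of which is needed for the proof.

First, the existence of $H_{x,X_1}$ throughout the ball is a necessary part of the meaning of \eqref{a3}, both here and in \cite{Le}. If points where it is undefined were simply omitted from the supremum, the statement would be false. To see this, let $\M$ be the unit circle, parametrised by $[-\pi,\pi)$, and let $X_1$ equal $0$ with probability $\frac12$ and be uniform otherwise. Then $F(x)=x^2/2+\pi^2/6$, so that $\mu=0$ and $\Gamma=\pi^2/6$. Since $H_{x,y}=1$ wherever it exists, all the hypotheses of \cite{Le} would hold under that reading, and $W^n_n=\sqrt n\,\mu_n$ would have the limit law $N(0,\Gamma)$. However, Theorem 4.2(i) of \cite{HH} states that, if $0$ is the unique Fr\'echet mean and $X_1$ has a continuous density $f$ near the antipode with $f(-\pi)<1/(2\pi)$, then the limit law is $N(0,\Gamma/\{1-2\pi f(-\pi)\}^2)$. In our example $f(-\pi)=1/(4\pi)$, and this law is $N(0,4\Gamma)$.

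Second, the proof does extend unchanged to many distributions whose support meets $\mathcal C_\mu$. We used the definition of $\omega_s$ only to obtain \eqref{rem}, so that $\omega_s$ may be replaced by the smaller quantity
\[
\tilde\omega_s(y)=\sup_{0<|v|<s}\frac{|R(v,y)|}{|v|^2}.
\]
For each $y\notin\mathcal C_\mu$, this decreases to zero as $s\downarrow0$. By dominated convergence, the Theorem therefore remains true when \eqref{a3} is weakened to
\begin{equation}\label{weak}
\E\bigl[\tilde\omega_s(X_1)\bigr]<\infty\qquad\text{for some }s>0.
\end{equation}
For example, on the unit sphere of dimension $d\geqslant2$, the eigenvalues of $H_{x,y}$ are $1$ and $\rho\cot\rho$, where $\rho=\rho(x,y)$, so that $\|H_{x,y}\|\leqslant\pi/(\pi-\rho)$. Let $r>0$ be the distance from $y$ to the antipode of $\mu$. If $|v|\leqslant r/2$, the proof of Lemma~\ref{lem1} gives $|R(v,y)|\leqslant3\pi|v|^2/r$. If $|v|>r/2$, then \eqref{taylor} gives $|R(v,y)|\leqslant4\pi|v|+\pi|v|^2/r\leqslant9\pi|v|^2/r$. Thus $\tilde\omega_s(y)\leqslant9\pi/r$, and \eqref{weak} holds for every distribution on the sphere with a bounded density.

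\begin{thebibliography}{99}

\bibitem{BP1}
\textsc{Bhattacharya, R.} and \textsc{Patrangenaru, V.} (2003). Large sample theory of intrinsic and extrinsic sample means on manifolds. I. \textit{Ann. Statist.} \textbf{31} 1--29.

\bibitem{BP}
\textsc{Bhattacharya, R.} and \textsc{Patrangenaru, V.} (2005). Large sample theory of intrinsic and extrinsic sample means on manifolds. II. \textit{Ann. Statist.} \textbf{33} 1225--1259.

\bibitem{PB}
\textsc{Billingsley, P.} (1999). \textit{Convergence of Probability Measures}, 2nd ed. Wiley, New York.

\bibitem{EH}
\textsc{Eltzner, B.} and \textsc{Huckemann, S. F.} (2019). A smeary central limit theorem for manifolds with application to high-dimensional spheres. \textit{Ann. Statist.} \textbf{47} 3360--3381.

\bibitem{HF}
\textsc{Hjort, N. L.} and \textsc{Fenstad, G.} (1992). On the last time and the number of times an estimator is more than $\varepsilon$ from its target value. \textit{Ann. Statist.} \textbf{20} 469--489.

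\bibitem{HH}
\textsc{Hotz, T.} and \textsc{Huckemann, S.} (2015). Intrinsic means on the circle: Uniqueness, locus and asymptotics. \textit{Ann. Inst. Statist. Math.} \textbf{67} 177--193. Theorem numbering as in arXiv:1108.2141.

\bibitem{HLW}
\textsc{Hotz, T.}, \textsc{Le, H.} and \textsc{Wood, A. T. A.} (2024). Central limit theorem for intrinsic Fr\'echet means in smooth compact Riemannian manifolds. \textit{Probab. Theory Related Fields} \textbf{189} 1219--1246.

\bibitem{JS}
\textsc{Jure\v{c}kov\'a, J.} and \textsc{Sen, P. K.} (1981). Invariance principles for some stochastic processes related to $M$-estimators and their role in sequential statistical inference. \textit{Sankhy\=a Ser. A} \textbf{43} 190--210.

\bibitem{KL}
\textsc{Kendall, W. S.} and \textsc{Le, H.} (2011). Limit theorems for empirical Fr\'echet means of independent and non-identically distributed manifold-valued random variables. \textit{Braz. J. Probab. Stat.} \textbf{25} 323--352.

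\bibitem{Le}
\textsc{Le, H.} (2015). A diffusion process associated with Fr\'echet means. \textit{Ann. Appl. Probab.} \textbf{25} 3033--3046.

\bibitem{SP}
\textsc{Pal, S.} (2026). A note on the cut-locus-corrected Fr\'echet mean central limit theorem. Preprint, arXiv:2611.07956.

\bibitem{DP}
\textsc{Pollard, D.} (1984). \textit{Convergence of Stochastic Processes}. Springer, New York.

\bibitem{vdV}
\textsc{van der Vaart, A. W.} (1998). \textit{Asymptotic Statistics}. Cambridge Univ. Press, Cambridge.

\bibitem{WW}
\textsc{Whitt, W.} (2002). \textit{Stochastic-Process Limits}. Springer, New York.

\bibitem{HZ}
\textsc{Ziezold, H.} (1977). On expected figures and a strong law of large numbers for random elements in quasi-metric spaces. In \textit{Transactions of the Seventh Prague Conference on Information Theory, Statistical Decision Functions, Random Processes} \textbf{A} 591--602. Reidel, Dordrecht.

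\end{thebibliography}

\end{document}
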